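\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{Signature Half-Space Model Risk via One Explicit Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the affine half-space probability bound of Ichiba and Shi for signature-induced optimal transport ambiguity sets. A shift in one fixed direction spends all coordinate budgets at the same rate, which turns the choice of a worst-case law into the choice of an event. One pointwise inequality of Neyman--Pearson type then gives the upper bound, and its equality case gives the worst-case law and the shifted threshold. The proof uses no duality theorem, measurable selection or differentiation. It also removes the integrability and no-atom assumptions of the original statement.
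\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

The probability of a path-dependent event, such as ruin or a large drawdown, can be very sensitive to the model under which it is computed. One way to measure this sensitivity is to maximize the probability over all laws that can be reached from a baseline $P_0$ at a limited transport cost. \citet{IS} measure the cost through finitely many signature coordinates $(\phi_I)_{I\in\cW}$. Each coordinate has its own budget $\delta_I$, and one coupling has to respect all of the budgets.

Their main result \citep[Theorem~3.5]{IS} concerns the event that a score $s_\ell=\sum_I\ell_I\phi_I$ reaches a level $b$. Write $\kappa=\sum_I|\ell_I|\delta_I$ for the effective budget and $D=(b-s_\ell(X))_+$, with $X\sim P_0$, for the baseline shortfall. The theorem bounds the worst-case probability by that of a relaxed problem on $\R^{\cW}$, and shows that the relaxed value is exactly
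\begin{equation}\label{eq:intro}
  \inf_{u>0}\Big\{\frac{\kappa}{u}+\E\Big[\Big(1-\frac Du\Big)_+\Big]\Big\}.
\end{equation}
Under a no-atom condition, it also identifies this number as the baseline probability of reaching a lowered level $b-u^\star$.

The original proof starts from a strong duality theorem with several budgets, which is established using analytic sets, measurable selection and a supporting hyperplane. It then computes weighted distances to a half-space, reduces a vector of multipliers to one scalar, and differentiates the resulting objective.

Our approach is to write down the worst-case coupling. Moving the feature vector by
\begin{equation}\label{eq:v}
  v:=\big(\delta_I\sgn(\ell_I)/\kappa\big)_{I\in\cW}
\end{equation}
raises the score by one and uses at most the fraction $1/\kappa$ of each budget. It follows that the score can be lifted to $b$ on an event $B$ precisely when $\E[D\1_B]\le\kappa$. The most likely such event consists of the outcomes with the smallest shortfall, and its probability is \eqref{eq:intro}.

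\paragraph{Contribution.}
We prove every assertion of Theorem~3.5 of \citet{IS} directly from the definitions, using only the elementary properties of expectation. The same argument shows that the relaxed supremum is attained, and it allows $\E[D]=\infty$, atoms at the threshold, and some budgets equal to zero. The general duality theorem in their preliminaries (Theorem~2.6) is neither used nor reproved.

\paragraph{Connections to the literature.}
For a single transport budget, the analogue of \eqref{eq:intro}, the shifted threshold and the rule of moving the nearest mass first are due to \citet[Section~2.4]{BM} and \citet{GK}, who obtain them through strong duality. \citet{CKW} restate this rule for empirical baselines, including the splitting of one atom, and the ramp function in \eqref{eq:intro} appears for linear classifiers in \citet{HW}. Ambiguity sets with several budgets on one coupling were studied by \citet{COB23}, who prove a duality theorem for them. \citet{COB25} apply it to polyhedral events under discrete baselines.

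The shortest proof of single-budget duality known to us is that of \citet{ZYG}, which rests on Legendre biconjugation and an interchangeability principle. Linear images of Wasserstein balls are one-dimensional Wasserstein balls \citep[Proposition~1]{WLM}, and worst-case quantiles over the latter are computed by \citet{LMWW}. These works suggest a proof in three stages: adapt the projection result to vector budgets, solve the one-dimensional transport problem, and carry out the scalar minimization that links \eqref{eq:intro} to the threshold. Our Lemma~\ref{lem:events} is in the spirit of the first stage. The other two are replaced here by the single inequality \eqref{eq:pointwise} and its equality case.

Neither of our two ingredients is new by itself. The vector $\kappa v$ is the translation that \citet[Proposition~3.3]{IS} use for robust \emph{expectations}. The comparison with a threshold event, randomized at a tie, is the argument of \citet{NP}, also familiar from the fractional knapsack problem \citep{Dantzig}. Our observation is that together they prove the whole probability theorem.

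\paragraph{Organization.}
Section~\ref{sec:prelim} contains the definitions and Section~\ref{sec:main} the complete proof. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} closes with a question left open.

\section{Preliminaries}
\label{sec:prelim}

Let $P_0$ be a probability law on a path space $\cX$, let $\cW$ be a finite set, and let $\Phi=(\phi_I)_{I\in\cW}:\cX\to\R^{\cW}$ be measurable. In \citet{IS} the $\phi_I$ are normalized coordinates of the time-augmented signature, but the proof needs only their measurability. We write $\mu_0:=\Phi_\#P_0$ and fix a budget vector $\delta\in[0,\infty)^{\cW}$.

\subsection{Ambiguity sets}

We state Definitions~3.1 and~3.2 of \citet{IS} in terms of random variables, which may live on any probability space.

\begin{definition}[Path-level and relaxed ambiguity sets]
\label{def:sets}
A pair $(Y,Z)$ of random vectors in $\R^{\cW}$ is \emph{admissible} if
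\begin{equation}
  Z\sim\mu_0
  \qquad\text{and}\qquad
  \E|Y_I-Z_I|\le\delta_I\quad\text{for all }I\in\cW.
\end{equation}
The relaxed set $\cV_\delta(\mu_0)$ consists of the laws of $Y$ over all admissible pairs. The path-level set $\cU_\delta(P_0)$ consists of the laws of $X'$ over all pairs of random paths $(X',X)$ such that $X\sim P_0$ and $(\Phi(X'),\Phi(X))$ is admissible.
\end{definition}

\subsection{Half-space events and the shortfall}

Fix $\ell\in\R^{\cW}$ and $b\in\R$, and put
\[
  s_\ell:=\ell\cdot\Phi,\qquad
  H:=\{z\in\R^{\cW}:\ell\cdot z\ge b\},\qquad
  A:=\Phi^{-1}(H),\qquad
  \kappa:=\sum_{I\in\cW}|\ell_I|\delta_I.
\]
The quantity to be bounded is $\mathfrak P_\delta(A;P_0):=\sup_{Q\in\cU_\delta(P_0)}Q(A)$. For $Z\sim\mu_0$, define the shortfall $D:=(b-\ell\cdot Z)_+$, which has the law of $(b-s_\ell(X))_+$ under $P_0$, and set
\begin{equation}
  h(u):=\E[D\1_{\{D\le u\}}],\qquad u\ge0.
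\end{equation}
The function $h$ is nondecreasing and $0\le h(u)\le u$. By bounded and monotone convergence, it is right-continuous, has left limits $h(u-)=\E[D\1_{\{D<u\}}]$, and tends to $\E[D]\in[0,\infty]$ as $u\to\infty$. Since $\{D\le u\}=\{\ell\cdot Z\ge b-u\}$ for $u>0$, the objective in \eqref{eq:intro} can be written in two ways:
\begin{equation}\label{eq:f}
  f(u):=\frac{\kappa}{u}+\E\Big[\Big(1-\frac Du\Big)_+\Big]
  =P_0\big(s_\ell(X)\ge b-u\big)-\frac{h(u)-\kappa}{u}.
\end{equation}

\section{Worst-Case Probabilities for Signature Half-Spaces}
\label{sec:main}

Our only assumption is $\kappa>0$. It holds in particular under the hypotheses $\delta\in(0,\infty)^{\cW}$ and $\ell\ne0$ of the original theorem.

\subsection{From coordinate budgets to one event}

The vector $v$ in \eqref{eq:v}, with $\sgn(0)=0$, satisfies $\ell\cdot v=1$ and $|v_I|\le\delta_I/\kappa$. This lets us trade all the coordinate constraints for one.

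\begin{lemma}[Affordable events]
\label{lem:events}
\leavevmode
\begin{enumerate}[label=(\roman*)]
  \item If $(Y,Z)$ is admissible, then $B:=\{Y\in H\}$ satisfies $\E[D\1_B]\le\kappa$.
  \item If $Z\sim\mu_0$ and $B$ is an event with $\E[D\1_B]\le\kappa$, then $Y:=Z+D\1_B\,v$ lies in $H$ on $B$, and $(Y,Z)$ is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On $B$ we have $b-\ell\cdot Z\le\ell\cdot(Y-Z)$. Hence $D\1_B\le\sum_I|\ell_I|\,|Y_I-Z_I|$, and the right side has expectation at most $\kappa$.

(ii) On $B$ we have $\ell\cdot Y=\ell\cdot Z+D\ge b$. Moreover, $\E|Y_I-Z_I|=|v_I|\,\E[D\1_B]\le\delta_I$ for every $I$.
\end{proof}

\subsection{The probability bound}

\begin{theorem}[Half-space probability bound]
\label{thm:main}
If $\kappa>0$, then
\begin{equation}\label{eq:main}
  \mathfrak P_\delta(A;P_0)
  \le\sup_{\nu\in\cV_\delta(\mu_0)}\nu(H)
  =\inf_{u>0}f(u),
\end{equation}
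and the supremum over $\cV_\delta(\mu_0)$ is attained. If $\kappa\ge\E[D]$, its value is $1$. If $\kappa<\E[D]\le\infty$, there is $u^\star>0$ with
\begin{equation}\label{eq:threshold}
  h(u^\star-)\le\kappa\le h(u^\star),
\end{equation}
and every such $u^\star$ minimizes $f$. In this case, in particular, any $u^\star>0$ with $h(u^\star)=\kappa$ minimizes $f$ and gives
\begin{equation}\label{eq:shift}
  \sup_{\nu\in\cV_\delta(\mu_0)}\nu(H)=P_0\big(s_\ell(X)\ge b-u^\star\big).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} If $Q\in\cU_\delta(P_0)$, then $\Phi_\#Q\in\cV_\delta(\mu_0)$ and $Q(A)=(\Phi_\#Q)(H)$. This is the first inequality in \eqref{eq:main}. Next, for any event $B$ and any $u>0$,
\begin{equation}\label{eq:pointwise}
  \1_B\le\frac{D\1_B}{u}+\Big(1-\frac Du\Big)_+,
  \qquad\text{with equality if }\{D<u\}\subseteq B\subseteq\{D\le u\}.
\end{equation}
Indeed, the right side is $\max(1,D/u)$ on $B$ and $(1-D/u)_+$ off $B$. Taking expectations with $B=\{Y\in H\}$ and using Lemma~\ref{lem:events}(i), we get $\nu(H)\le f(u)$ for all $\nu\in\cV_\delta(\mu_0)$ and $u>0$.

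\emph{Attainment.} If $\kappa\ge\E[D]$, Lemma~\ref{lem:events}(ii) applied to the sure event gives a law in $\cV_\delta(\mu_0)$ with $\nu(H)=1$. Also $\inf f\le1$, because $f(u)\le1+\kappa/u$. This settles the first case.

If $\kappa<\E[D]$, then $u^\star:=\min\{u\ge0:h(u)\ge\kappa\}$ exists by right-continuity, is positive because $h(0)=0$, and satisfies \eqref{eq:threshold}. Now take any $u^\star>0$ satisfying \eqref{eq:threshold}, and write $\kappa=h(u^\star-)+p\,\big(h(u^\star)-h(u^\star-)\big)$ with $p\in[0,1]$. Let $Z\sim\mu_0$, let $C$ be an event of probability $p$ independent of $Z$, and set
\[
  B:=\{D<u^\star\}\cup\big(\{D=u^\star\}\cap C\big).
\]
Then $\E[D\1_B]=\kappa$, so the equality case of \eqref{eq:pointwise} gives $\Prob(B)=f(u^\star)$. By Lemma~\ref{lem:events}(ii), the law $\nu^\star$ of $Z+D\1_B\,v$ belongs to $\cV_\delta(\mu_0)$, and
\[
  f(u^\star)=\Prob(B)\le\nu^\star(H)
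  \le\sup_{\nu\in\cV_\delta(\mu_0)}\nu(H)\le\inf_{u>0}f(u)\le f(u^\star).
\]
Thus equality holds throughout. When $h(u^\star)=\kappa$, \eqref{eq:f} turns this into \eqref{eq:shift}.
\end{proof}

\begin{remark}[On the direction of transport]
The nearest point of $H$ constructed in \citet[Lemma~3.4]{IS} is reached by changing a single coordinate $J$. Doing this on an event with $\E[D\1_B]=\kappa$ costs $\kappa/|\ell_J|$ in that coordinate, which exceeds $\delta_J$ as soon as another coordinate contributes to $\kappa$. That point therefore serves to evaluate the dual objective, but does not in general give an admissible coupling. The direction $v$ does, and this is why no multipliers are needed.
\end{remark}

\section{Examples}
\label{sec:examples}

The following examples are not part of the proof. They illustrate the treatment of atoms and the use of the explicit coupling.

\begin{example}[Atomic baselines]
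For an empirical baseline, $h$ is a step function, and the equation $h(u)=\kappa$ may have no solution. When $0<\kappa<\E[D]$, Theorem~\ref{thm:main} and \eqref{eq:f} still give the exact relaxed value,
\[
  P_0\big(s_\ell(X)\ge b-u^\star\big)-\frac{h(u^\star)-\kappa}{u^\star}.
\]
By \eqref{eq:threshold}, the subtracted term lies between $0$ and $\Prob(D=u^\star)$, so it is at most $1/n$ for a sample of $n$ distinct scores. At the other extreme, if $D$ equals a constant $a>\kappa$, then $u^\star=a$. The shifted event then has probability $1$, while the relaxed value is $\kappa/a$.
\end{example}

\begin{example}[Words for which the relaxation is exact]
\label{ex:exact}
Let $\cX$ be the space of continuous paths $x:[0,T]\to\R$ with $x_0=0$. Select the words made of the state letter followed by $k$ time letters, for $k=0,\ldots,m$. Up to positive normalizers, their signature coordinates are
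\[
  \int_0^T\frac{(T-t)^k}{k!}\,\mathrm dx_t,\qquad k=0,\ldots,m,
\]
with the integrals defined by integration by parts. Thus $\Phi$ is linear. The integrands have an invertible Gram matrix in $L^2[0,T]$, so some polynomial path $\xi\in\cX$ has $\Phi(\xi)=v$. Take $X\sim P_0$, put $Z=\Phi(X)$, and let $B$ be the optimal event in the proof of Theorem~\ref{thm:main}. The random path $X+D\1_B\,\xi$ has feature vector $Z+D\1_B\,v$. Its law therefore belongs to $\cU_\delta(P_0)$ and attains the relaxed value, so the first inequality in \eqref{eq:main} is an equality.
\end{example}

\section{Conclusion and Further Work}
\label{sec:conclusion}

The half-space bound follows from one coupling, $Y=Z+D\1_B\,v$, and one pointwise inequality, \eqref{eq:pointwise}. The coupling can be realized by paths in Example~\ref{ex:exact}. For general word sets, shuffle relations can prevent this and make the path-level bound strict \citep[Appendix~B]{IS}. It would be interesting to characterize the word sets for which the relaxation is always exact.

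\end{document}
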